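\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\RO}{\mathrm{RO}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Split}{\textnormal{\textsc{Split}}}
\newcommand{\Vote}{\textnormal{\textsc{Vote}}}
\newcommand{\Audit}{\textnormal{\textsc{Audit}}}

\title{Learning Read-Once Formulas from\\ Persistently Noisy Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider exact learning of read-once formulas from a membership oracle that flips each answer independently with probability $\eta<1/2$ and repeats that answer whenever it is asked again. Goldman, Kearns and Schapire (1993) handled such \emph{persistent} noise for two special families of read-once formulas of logarithmic depth. For general read-once formulas, known efficient algorithms need either a product distribution or a polynomial bound on the number of wrong answers. We show that read-once formulas of any shape and depth, over arbitrary gates of bounded fan-in, can be identified exactly from this oracle and equivalence queries, in time polynomial in the number of variables and in $1/(1-2\eta)$. The result carries over to the incomplete membership oracle of Angluin and Slonim (1994) at every omission rate below $1$. We also obtain distribution-free PAC learning with no trusted label at all. The proof rests on a new structural dichotomy for read-once formulas, which lets the learner find many inputs that share the label of a given input before it knows the formula.
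\end{abstract}

\section{Introduction}\label{sec:intro}

Read-once formulas are one of the basic classes for which membership queries make a provable difference. From random examples alone they are as hard to learn as general Boolean formulas \cite{KLV94}, and hence hard under cryptographic assumptions \cite{KV94}. With membership and equivalence queries they can be identified in polynomial time, over the basis $\{\mathrm{AND},\mathrm{OR},\mathrm{NOT}\}$ \cite{AHK93} and over arbitrary gates of bounded fan-in \cite{BHH95}.

These algorithms trust every answer. Errors that are drawn afresh at each query can be removed by repetition \cite{Sak91}. However, an expert or a trained model that misjudges an input will usually misjudge it again. This is captured by \emph{persistent} noise, in which the label of each input is flipped at random once and for all. Goldman, Kearns and Schapire \cite{GKS93} tolerated such noise for two families of read-once formulas of logarithmic depth. The broader question of which query-learnable classes survive persistent random faults goes back to Angluin and Slonim \cite{AS94}, who treated monotone DNF with randomly omitted answers. To our knowledge, the following case has remained open at every constant noise rate, even over $\{\mathrm{AND},\mathrm{OR},\mathrm{NOT}\}$.

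\begin{quote}
Can read-once formulas be learned in polynomial time, with no assumption on their shape or on the input distribution, when a constant fraction of the membership answers is persistently wrong?
\end{quote}

\subsection{Warmup: reduction to learning with few lies}

Fix a constant $d\ge2$. A read-once formula is a rooted tree whose leaves carry distinct variables and whose internal nodes carry arbitrary Boolean gates with at most $d$ inputs. Let $\RO_d$ be the class of functions $f:\{0,1\}^n\to\{-1,1\}$ computed by such formulas, including the constants. The class is closed under fixing variables. AND, OR and XOR gates of unbounded fan-in are available already for $d=2$.

A membership query asks for $f(x)$. An equivalence query submits a hypothesis $h$ to a teacher, who accepts if $h\equiv f$ and otherwise returns a point where they differ \cite{Ang88}. We use the noise-free learner $\A$ of \cite{BHH95} as a black box, and write $Q=\poly(n)$ for a bound on its number of steps (see Theorem~\ref{thm:bhh}).

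Suppose that membership queries are answered by some function $c$ in place of $f$. One can run $\A$, split the cube in two whenever $\A$ breaks down, and recurse. This divide-and-conquer idea is due to Bisht, Bshouty and Khoury \cite{BBK08}. We need it in the following form, where the number of queries is linear in the number of lies.

\begin{theorem}\label{thm:split}
Let $f\in\RO_d$, let $c:\{0,1\}^n\to\{-1,1\}$ be arbitrary, and let $T\ge1$ be an integer. There is a procedure $\Split(c,T)$ that makes equivalence queries for $f$, evaluates $c$ at most $3nQT$ times, and runs in time $\poly(n,T)$. Either the teacher accepts one of its hypotheses, or it evaluates $c$ at $T$ or more distinct points where $c\ne f$.
\end{theorem}

\begin{remark}
With $c$ equal to the noisy oracle, about an $\eta$ fraction of the queried points are lies. The theorem then gives a learner only for $\eta=O(1/(nQ))$. Note also that $\Split$ does not reveal which answers were the lies.
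\end{remark}

\subsection{Main results}

We work under the following two assumptions.

\begin{assumption}\label{as:noise}
The target $f\in\RO_d$ is fixed first. Every membership query at $x$ returns $y(x)=f(x)\xi(x)$, where the signs $\xi(x)$ are independent, are drawn once, and equal $-1$ with probability $\eta$. The learner does not know $\eta$, but knows a number $\gamma$ with $0<\gamma\le1-2\eta$.
\end{assumption}

\begin{assumption}\label{as:teacher}
Equivalence queries are answered correctly. The counterexample is an arbitrary function of $f$, of all queries and answers so far, and of private coins that are independent of $\xi$.
\end{assumption}

The teacher is thus an on-line adversary, as in \cite{AS94}. It can exploit every error that the oracle has made, but it cannot foresee the noise at points not yet queried.

\begin{theorem}[Theorem~\ref{thm:exact}, informal]
Under Assumptions~\ref{as:noise} and~\ref{as:teacher}, $\RO_d$ is exactly learnable with high probability in time $\poly(n,1/\gamma)$.
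\end{theorem}

\begin{remark}
The result covers every noise rate below $1/2$, and it stays polynomial when $\eta=1/2-1/\poly(n)$. The output is a read-once formula, while the intermediate hypotheses are decision trees with read-once formulas at the leaves. Both oracles are needed. The hardness of learning without membership queries was recalled above. Without counterexamples, the conjunction of all variables cannot be reliably told apart from a constant, since the two differ at a single point.
\end{remark}

Our second result removes the teacher. The learner receives random examples from an arbitrary distribution $D$ on $\{0,1\}^n\times\{-1,1\}$, and we write $\err_D(h)=\Pr_{(x,v)\sim D}[h(x)\ne v]$.

\begin{theorem}[Theorem~\ref{thm:pac}, informal]
Under Assumption~\ref{as:noise}, for every $D$, a hypothesis with $\err_D(h)\le\err_D(f)+\epsilon$ can be found in time $\poly(n,1/\gamma,1/\epsilon)$.
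\end{theorem}

\begin{remark}
The examples may be labeled by the same faulty oracle $y$. If instead their labels are those of $f$, flipped afresh with probability at most $\eta$, then $\err_D(h)-\err_D(f)\ge\gamma\Pr[h(x)\ne f(x)]$, so $h$ is within distance $\epsilon/\gamma$ of $f$.
\end{remark}

\subsection{Overview of techniques}

\noindent{\bfseries Voting over equivalent inputs.}
Since $x$ can be usefully queried only once, we look for a \emph{crowd} of other points with the same label and take their majority. Hamming neighbors do not work. If $f$ tests whether the variables agree along a hidden perfect matching, then it has exponentially many positive points, and all neighbors of each are negative. In this example one should flip matched pairs. In general, whether a given flip preserves the label may depend on any number of other variables.

\medskip\noindent{\bfseries A dichotomy for read-once formulas.}
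We prove that one of two things happens. Either there are many disjoint blocks of $O(d)$ variables in each of which a decision list finds a label-preserving flip at every input, or the variables fall into a few chains, along which a single literal makes all later variables irrelevant. In both cases, all but $2^{O(k)}$ inputs have a crowd of size $2^k$. Moreover, the rules that generate these crowds come from an explicit pool of polynomial size. We call the members of this pool \emph{workers}. Most of them give wrong advice.

\medskip\noindent{\bfseries Learn or prune.}
We run $\Split$ on the votes. If it does not identify $f$, then an inverse polynomial fraction of the votes were wrong, so some worker often changes the label. Such a worker can be detected because the noisy labels at the two ends of its flips agree less often than they should. We prune it and start again. One difficulty is that the teacher may steer the learner toward flips whose far end is already known to be corrupted. We therefore audit every flip with \emph{either} end among the queried points. A flip then joins the audit before any of its noise has been seen, and a martingale bound applies.

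\subsection{Additional notations and definitions}

For a set $\mu$ of variables, $x\oplus\mu$ is $x$ with the variables in $\mu$ flipped. Set $b=4d$. A \emph{block} is a nonempty set of at most $b$ variables. A \emph{rule} of a block $K$ is a pair $(\phi,\mu)$, where the \emph{move} $\mu$ is a nonempty subset of $K$ and the \emph{condition} $\phi$ is a conjunction of at most $b$ literals on any variables. The condition may be empty. The rule is \emph{awake} at $x$ if $x$ satisfies $\phi$, and \emph{sound} at $x$ if $f(x\oplus\mu)=f(x)$.

A block is \emph{honest} if it has a list of rules such that, at every $x$, some rule of the list is awake and the first awake rule is sound.

A literal $\ell$ \emph{mutes} a variable $w$, different from its own, if $f(x\oplus\{w\})=f(x)$ for all $x$ satisfying $\ell$. A \emph{chain} is a sequence of distinct variables, each of which has a literal that mutes all later ones.

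Ties are always broken by a fixed order. The degrees of our polynomials may depend on $d$.

\section{Related Works}\label{sec:related}

The closest work is \cite{GKS93}, which identifies certain read-once majority formulas and NAND formulas of logarithmic depth by sampling at a fixed point of their amplification function. Schapire \cite{Sch94} learned general read-once formulas with random noise under product distributions. Persistent noise has also been handled under the uniform distribution for automata \cite{RR95} and for DNF \cite{JSS99}. Chen, Trivedi and Velasquez \cite{CTV26} recently studied automata with persistent noise and correct counterexamples. None of these results gives exact or distribution-free learning of general read-once formulas.

For randomly omitted answers, there are exact learners for monotone DNF \cite{AS94,BE02} and for regular sets \cite{BO01}. Adversarial errors were studied in \cite{AKST97} and, for all classes closed under projection, in \cite{BBK08}. There the running time is polynomial in the number of corrupted points, which in our setting is about $\eta2^n$. Feldman and Shah \cite{FS09} showed, under hardness assumptions, that perfect, incomplete and persistently noisy membership oracles have strictly decreasing power. Hence no general reduction removes the noise, and the structure of the class has to be used.

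Several of our ingredients are borrowed. Recovering a value from related inputs is the principle of self-correction \cite{BLR93}, and Ron and Rubinfeld \cite{RR95} applied it to persistent noise by grouping equivalent strings. The scheme of using a majority vote until it yields evidence for pruning workers, and then restarting, comes from crowdsourced PAC learning \cite{ABHM17}; Zeng and Shen \cite{ZS23} extended it to good workers that are themselves noisy. In those papers the workers are part of the model and are checked against trusted labels. We have to construct the workers, and we check them against the noisy oracle. Finally, ranking the rules of a decision list by levels is a standard on-line method; see \cite{HSW90,Blu98}.

\section{Main Algorithms and Guarantees}\label{sec:alg}

Algorithm~\ref{alg:main} proceeds in epochs. It keeps a state $\sigma$, which records the workers that are still trusted. Each epoch runs $\Split$ on the votes determined by $\sigma$, and an unsuccessful epoch ends with an audit. We describe the components in turn. Their proofs are in Appendix~\ref{app:exact}.

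\begin{algorithm}[ht]
\caption{Main Algorithm (exact learning)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $n$, $d$, $\gamma$, confidence parameter $\delta$.
\STATE Set $\Lambda=3nQ$ and choose $k,\theta,q,T$ by \eqref{eq:params}. Let $\sigma$ be the initial state.
\FOR{at most $J+1$ epochs, with $J$ as in \eqref{eq:J}}
\STATE Run $\Split(\Vote_\sigma,T)$.
\IF{the teacher accepts a hypothesis $h$}
\STATE Run $\A$, answering its membership queries with $h$, and {\bfseries return} its output.
\ELSE
\STATE Update $\sigma$ by $\Audit$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Honest blocks and chains}

The next lemma is the only place where we look inside the formula.

\begin{lemma}[Dichotomy]\label{lem:structure}
Let $f\in\RO_d$ and let $M\ge1$ be an integer. Either $f$ has $M$ pairwise disjoint honest blocks, or its $n$ variables can be partitioned into at most $12dM$ chains.
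\end{lemma}

The learner knows neither the honest blocks nor the chains, so it tracks all candidates. There are at most $(n+1)^b$ blocks, each with at most $r:=2^b(2n+1)^b$ rules. Put
\begin{equation}\label{eq:J}
J:=2n^2+(n+1)^b r^2 .
\end{equation}
A \emph{claim} is a pair $(\ell,w)$ of a literal and another variable. It is \emph{true} if $\ell$ mutes $w$. A \emph{state} consists of a set $\M$ of claims and, for each block and each of its rules, a \emph{level} in $\{1,\dots,r+1\}$. Initially $\M$ contains all claims and all levels are $1$.

A block is \emph{alive} if one of its rules with empty condition has level at most $r$. At a point $z$, an alive block \emph{selects} its awake rule of lowest level. Such a rule always exists and has level at most $r$.

A state has two kinds of \emph{workers}, each with a move and a domain.
\begin{itemize}
\item A claim $(\ell,w)\in\M$ has move $\{w\}$, and its domain is the set of points satisfying $\ell$. To \emph{prune} it is to delete it from $\M$.
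\item A rule $(\phi,\mu)$ of an alive block has move $\mu$, and its domain is the set of points at which that block selects it. To \emph{prune} it is to raise its level in that block by one.
\end{itemize}
A worker with move $\mu$ \emph{errs} at $z$ if $z$ is in its domain and $f(z\oplus\mu)\ne f(z)$. We only ever prune workers with nonempty domain. A state is \emph{valid} if it is reached from the initial state by a sequence of prunings, each applied to a worker that errs somewhere at that time.

\begin{lemma}\label{lem:state}
There are at most $2^J$ states, each has at most $J$ workers, and at most $J$ prunings can occur. In a valid state, every true claim belongs to $\M$ and every honest block is alive.
\end{lemma}

\subsection{Building a crowd: Algorithm~\ref{alg:vote}}

If $k$ disjoint alive blocks are found, each of them doubles the crowd. Otherwise Lemma~\ref{lem:structure} says that there are few chains, and we greedily search for $k$ variables that the literals of $x$ are claimed to mute. The search never reads a variable that it will flip. This keeps different crowds from overlapping much.

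\begin{algorithm}[ht]
\caption{$\Vote_\sigma(x)$}\label{alg:vote}
\begin{algorithmic}[1]
\STATE Greedily choose a maximal family $K_1,K_2,\dots$ of pairwise disjoint alive blocks.
\IF{the family has at least $k$ members}
\STATE $C\gets\{x\}$.
\FOR{$i=1,\dots,k$}
\STATE $C\gets C\cup\{z\oplus\mu: z\in C,\ \mu\text{ is the move of the rule that $K_i$ selects at $z$}\}$.
\ENDFOR
\ELSE
\STATE $Y\gets$ the set of all variables, $P\gets\emptyset$.
\WHILE{$|P|<k$ and $Y\ne\emptyset$}
\STATE Among literals on $Y$, choose $\ell$ to maximize the size of $F=\{w\in Y:(\ell,w)\in\M\}$.
\STATE Remove the variable of $\ell$ from $Y$. If $x$ satisfies $\ell$, transfer $F$ from $Y$ to $P$.
\ENDWHILE
\STATE If $|P|<k$, call $x$ \emph{unserved} and {\bfseries return} $1$.
\STATE Keep the first $k$ variables of $P$ and set $C\gets\{x\oplus\mu:\mu\subseteq P\}$.
\ENDIF
\STATE Query all of $C(x):=C$ and {\bfseries return} the majority of the answers.
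\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:vote}
Fix a state $\sigma$.
\begin{enumerate}
\item[(a)] For served $x$, the crowd $C(x)$ contains $x$, has size $2^k$, and depends only on $\sigma$ and $x$.
\item[(b)] If $f$ is not constant on $C(x)$, then some worker errs at a point of $C(x)$.
\item[(c)] Each point belongs to $C(x)$ for at most $2^{bk}$ points $x$.
\item[(d)] If $\sigma$ is valid, at most $U:=4^k e^{24dbk}$ points are unserved.
\end{enumerate}
\end{lemma}

\subsection{Auditing the workers: Algorithm~\ref{alg:audit}}

Suppose that each epoch makes at most $\Lambda T$ calls to $\Vote$, where $\Lambda\ge1$. Define, in this order,
\begin{equation}\label{eq:params}
\begin{gathered}
L=2J+n+\ln\frac6\delta,\qquad k=\Big\lceil\log_2\frac{2L}{\gamma^2}\Big\rceil,\qquad \theta=\frac1{2^{bk+1}J},\qquad B=2(J+1)\Lambda2^k,\\
\tau=\frac{\gamma^2\theta}{5B},\qquad q=\Big\lceil\frac{2L}{\tau^2}\Big\rceil,\qquad T=\Big\lceil2U+2qJ+\frac{32LB}{\tau^2\theta^2}\Big\rceil .
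\end{gathered}
\end{equation}
As $d$ is constant, $2^{bk}$, $U$, $q$ and $T$ are all polynomial in $n$, $\Lambda$, $1/\gamma$ and $\log(1/\delta)$. The audit size $q$ does not depend on $T$, so the queries made by the audits can be charged to the same budget as the votes.

\begin{algorithm}[ht]
\caption{$\Audit$}\label{alg:audit}
\begin{algorithmic}[1]
\STATE Let $R$ be the set of all points queried before this call, including those of earlier epochs and audits.
\FOR{each worker $\omega$ of the current state, with move $\mu$}
\STATE $Z_\omega\gets\{z\text{ in the domain of }\omega: z\in R\text{ or }z\oplus\mu\in R\}$.
\STATE If $|Z_\omega|\ge\theta T$, draw $q$ independent uniform points $z\in Z_\omega$, and let the \emph{score} of $\omega$ be the average of $y(z)\,y(z\oplus\mu)$ over them.
\ENDFOR
\STATE Prune the worker with the lowest score, if any worker has a score.
\end{algorithmic}
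\end{algorithm}

Call an epoch \emph{bad} if its calls to $\Vote$ return a value different from $f$ at $T$ or more distinct points.

\begin{proposition}\label{prop:main}
Suppose Assumption~\ref{as:noise} holds. Consider a process that starts in the initial state and has at most $J+1$ epochs. Each epoch consists of at most $\Lambda T$ calls to $\Vote$, followed by one call to $\Audit$ unless the process stops. The arguments of $\Vote$ may depend on $f$, on all earlier queries and answers, and on coins independent of $\xi$. There are no other membership queries. Then the probability that the process has $J+1$ bad epochs is at most $\delta$.
\end{proposition}

\subsection{Learning guarantees}

By Theorem~\ref{thm:split}, an epoch that is not bad identifies $f$. This gives the main theorem.

\begin{theorem}[Exact learning]\label{thm:exact}
Fix $d\ge2$, and suppose Assumptions~\ref{as:noise} and~\ref{as:teacher} hold. Algorithm~\ref{alg:main} runs in time $\poly(n,1/\gamma,\log(1/\delta))$. With probability at least $1-\delta$ it outputs a read-once formula equivalent to $f$.
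\end{theorem}

\begin{corollary}[Incomplete oracle]\label{cor:omit}
Suppose that the membership oracle never lies, but persistently omits each answer independently with probability $p<1$, and that the teacher is as in Assumption~\ref{as:teacher}. Then $\RO_d$ is exactly learnable with probability $1-\delta$ in time $\poly(n,1/(1-p),\log(1/\delta))$.
\end{corollary}

The audit uses no trusted label. We can therefore replace the teacher by votes on an unlabeled sample, as shown in Appendix~\ref{app:pac}.

\begin{theorem}[PAC learning]\label{thm:pac}
Fix $d\ge2$, and suppose Assumption~\ref{as:noise} holds. Let $D$ be any distribution on $\{0,1\}^n\times\{-1,1\}$ whose marginal on $\{0,1\}^n$ does not depend on $\xi$. Its labels may depend on $\xi$. There is an algorithm that uses membership queries and examples from $D$, runs in time $\poly(n,1/\gamma,1/\epsilon,1/\delta)$, and with probability at least $1-\delta$ outputs an efficiently evaluable $h$ with $\err_D(h)\le\err_D(f)+\epsilon$.
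\end{theorem}

\section{Conclusion}

Persistent random noise at any rate below $1/2$ costs only a polynomial factor in learning read-once formulas with queries, both exactly and under arbitrary distributions. The polynomial has large degree, and we have not tried to reduce it. Our analysis does not cover noise rates that vary with the input, teachers that see the whole noise table, or threshold gates of unbounded fan-in. We leave these cases open.

\begin{thebibliography}{ABHM17}\small
\bibitem[ABHM17]{ABHM17} P.~Awasthi, A.~Blum, N.~Haghtalab, and Y.~Mansour. Efficient PAC learning from the crowd. In \emph{COLT}, 2017.
\bibitem[AHK93]{AHK93} D.~Angluin, L.~Hellerstein, and M.~Karpinski. Learning read-once formulas with queries. \emph{J. ACM}, 40(1), 1993.
\bibitem[AKST97]{AKST97} D.~Angluin, M.~Kri\c{k}is, R.~Sloan, and G.~Tur\'an. Malicious omissions and errors in answers to membership queries. \emph{Machine Learning}, 28, 1997.
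\bibitem[Ang88]{Ang88} D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2(4), 1988.
\bibitem[AS94]{AS94} D.~Angluin and D.~Slonim. Randomly fallible teachers: Learning monotone DNF with an incomplete membership oracle. \emph{Machine Learning}, 14(1), 1994.
\bibitem[BBK08]{BBK08} L.~Bisht, N.~Bshouty, and L.~Khoury. Learning with errors in answers to membership queries. \emph{J. Comput. Syst. Sci.}, 74(1), 2008.
\bibitem[BE02]{BE02} N.~Bshouty and N.~Eiron. Learning monotone DNF from a teacher that almost does not answer membership queries. \emph{JMLR}, 3, 2002.
\bibitem[BHH95]{BHH95} N.~Bshouty, T.~Hancock, and L.~Hellerstein. Learning Boolean read-once formulas over generalized bases. \emph{J. Comput. Syst. Sci.}, 50(3), 1995.
\bibitem[BLR93]{BLR93} M.~Blum, M.~Luby, and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. Syst. Sci.}, 47(3), 1993.
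\bibitem[Blu98]{Blu98} A.~Blum. On-line algorithms in machine learning. In \emph{Online Algorithms: The State of the Art}. Springer, 1998.
\bibitem[BO01]{BO01} N.~Bshouty and A.~Owshanko. Learning regular sets with an incomplete membership oracle. In \emph{COLT}, 2001.
\bibitem[CTV26]{CTV26} L.~Chen, A.~Trivedi, and A.~Velasquez. Towards persistent noise-tolerant active learning of regular languages with class query. In \emph{ICLR}, 2026.
\bibitem[FS09]{FS09} V.~Feldman and S.~Shah. Separating models of learning with faulty teachers. \emph{Theor. Comput. Sci.}, 410(19), 2009.
\bibitem[GKS93]{GKS93} S.~Goldman, M.~Kearns, and R.~Schapire. Exact identification of read-once formulas using fixed points of amplification functions. \emph{SIAM J. Comput.}, 22(4), 1993.
\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
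\bibitem[HSW90]{HSW90} D.~Helmbold, R.~Sloan, and M.~Warmuth. Learning nested differences of intersection-closed concept classes. \emph{Machine Learning}, 5, 1990.
\bibitem[JSS99]{JSS99} J.~Jackson, E.~Shamir, and C.~Shwartzman. Learning with queries corrupted by classification noise. \emph{Discrete Appl. Math.}, 92, 1999.
\bibitem[KLV94]{KLV94} M.~Kearns, M.~Li, and L.~Valiant. Learning Boolean formulas. \emph{J. ACM}, 41(6), 1994.
\bibitem[KV94]{KV94} M.~Kearns and L.~Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{J. ACM}, 41(1), 1994.
\bibitem[RR95]{RR95} D.~Ron and R.~Rubinfeld. Learning fallible deterministic finite automata. \emph{Machine Learning}, 18, 1995.
\bibitem[Sak91]{Sak91} Y.~Sakakibara. On learning from queries and counterexamples in the presence of noise. \emph{Inform. Process. Lett.}, 37(5), 1991.
\bibitem[Sch94]{Sch94} R.~Schapire. Learning probabilistic read-once formulas on product distributions. \emph{Machine Learning}, 14(1), 1994.
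\bibitem[ZS23]{ZS23} S.~Zeng and J.~Shen. Semi-verified PAC learning from the crowd. In \emph{AISTATS}, 2023.
\end{thebibliography}

\appendix

\section{Omitted Proof of Theorem~\ref{thm:split}}\label{app:split}

\begin{proof}
The procedure maintains a binary tree, initially a single leaf. A node of depth $i$ stands for a subcube that fixes $x_1,\dots,x_i$. Each leaf of depth less than $n$ runs its own copy of $\A$ on its subcube, with membership queries answered by $c$, until the copy asks an equivalence query. Each leaf of depth $n$ holds a constant.

When all copies are waiting, we submit the decision tree formed by their hypotheses and the constants. If the teacher accepts, we stop. Otherwise the counterexample goes to the leaf that contains it, which resumes its copy or flips its constant. A copy \emph{fails} if it exceeds $Q$ steps, halts, or produces a malformed query. Its leaf is then split into two. We give up at the $nT$-th split.

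At most $2nT+1\le3nT$ nodes are created, and each constant is flipped at most once. This gives the bounds on time and on evaluations of $c$.

The restriction of $f$ to a subcube is in $\RO_d$. So a copy that receives only answers consistent with $f$ does not fail, by Theorem~\ref{thm:bhh}. Hence each split subcube contains an evaluated point where $c\ne f$. A point lies in at most $n$ split subcubes, so $nT$ splits require at least $T$ such points.
\end{proof}

\section{Omitted Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We first prove the dichotomy, then analyze the states and the crowds, and finally the audit. Only the last part involves probability.

\subsection{Structure of read-once formulas}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
The variables on which $f$ does not depend form one chain, so assume that $f$ is not constant. Delete irrelevant subtrees and absorb constants and unary gates into their parents. The statement is unaffected by negating $f$. We may therefore assume that every gate has at least two children and depends on each of them, and that every subformula is nonconstant.

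\medskip\noindent{\bfseries Items.}
An assignment to the variables below a node is \emph{tight} if no other assignment gives the node the same value. A node is \emph{thin} if it has a tight assignment. Leaves are thin. A tight assignment is tight on each child, so the children of a thin node are thin. An \emph{item} is a maximal subtree with a thin root.

Flipping any one variable of a tight assignment changes the value of the item. If an item has one variable, both of its assignments are tight. If it has more, exactly one assignment is tight and all others give the opposite value. In that case, call a literal that contradicts the tight assignment a \emph{slack literal}. A slack literal fixes the value of its item, so it mutes all other variables of the item. Thus the variables of any item, in any order, form a chain. If the root is thin, two chains suffice, so assume that it is not.

\medskip\noindent{\bfseries The skeleton.}
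The nodes that are not thin form a subtree containing the root, the \emph{skeleton}. The children of a skeleton node are skeleton nodes and items. A skeleton node is a \emph{tip}, a \emph{link} or a \emph{fork} if it has, respectively, zero, one or more skeleton children.

An assignment to all the variables in the items of a link is \emph{open} if, under it, the value of the link depends on the skeleton child. The link then either copies or negates that child, and we call this the \emph{polarity} of the assignment. Every link has an open assignment. It is a \emph{guard} if it has exactly one, and a \emph{switch} otherwise.

\medskip\noindent{\bfseries A run of guards gives at most $d-1$ chains.}
The open assignment of a guard is tight on each item, as otherwise it would not be unique. Consider a literal that contradicts it. This literal mutes all variables below the skeleton child. It also mutes the other variables of its own item, if there are any, because it is then a slack literal. So for a path of consecutive guards and each $i\le d-1$, the variables of the $i$-th items of these guards, listed from top to bottom, form a chain.

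\medskip\noindent{\bfseries A tip gives an honest block.}
Let $K$ contain two variables from each item of the tip, or one if the item has only one. Then $|K|\le2d$. The list begins with a rule $(\ell,\{w\})$ for each slack literal $\ell$ of these items, where $w\in K$ is another variable of the same item. These rules are sound whenever they are awake.

If none of them is awake, all items are tight. The assignment $\alpha$ below the tip is then determined by the one-variable items, that is, by a conjunction $\phi_\alpha$ of at most $d$ literals. Since the tip is not thin, some $\alpha'\ne\alpha$ gives it the same value. By tightness, every item on which $\alpha'$ differs from $\alpha$ takes the opposite value under $\alpha'$. Let $\mu_\alpha$ contain one variable of $K$ from each such item. Then $\alpha\oplus\mu_\alpha$ gives all items the same values as $\alpha'$, so the tip keeps its value. Appending the rules $(\phi_\alpha,\mu_\alpha)$ completes the list.

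\medskip\noindent{\bfseries Three switches give an honest block.}
Let $u_1,u_2,u_3$ be successive switches, from top to bottom, on a path of links. Only guards lie between them. Let $K$ contain up to two variables from each item of $u_1$ and $u_2$, as above, and one variable $w^*$ from an item of $u_3$. Then $|K|\le4(d-1)+1\le b$.

The list begins with the rules for the slack literals of the items of $u_1$ and $u_2$, as above. Next comes a rule $(\ell,\{w^*\})$ for each literal $\ell$ that contradicts the open assignment of a guard between $u_1$ and $u_2$. All these rules are sound whenever they are awake.

If none of them is awake, those guards are open and the items of $u_1$ and $u_2$ are tight. The assignments $\alpha_1,\alpha_2$ to the items of $u_1,u_2$ are then determined by at most $2d$ literals. We append one rule for each possible pair $(\alpha_1,\alpha_2)$, with the following move.
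\begin{itemize}
\item If $\alpha_1$ or $\alpha_2$ is not open, the move is $\{w^*\}$. It is sound because $w^*$ lies below the skeleton children of both $u_1$ and $u_2$.
\item Otherwise, each $u_i$ has an open assignment $\alpha_i'\ne\alpha_i$. As for tips, there is a nonempty set $\mu_i\subseteq K$ of variables in the items of $u_i$ such that $\alpha_i\oplus\mu_i$ has the item values of $\alpha_i'$. If some $\alpha_i'$ has the same polarity as $\alpha_i$, the move is $\mu_i$. If not, the move is $\mu_1\cup\mu_2$. The two changes of polarity then cancel, since the guards in between are open. Either way $u_1$ keeps its value.
\end{itemize}

\medskip\noindent{\bfseries Counting.}
Let $t$ be the number of tips. There are fewer than $t$ forks. Each maximal path of links lies directly above its own tip or fork, so there are fewer than $2t$ such paths. On each path, group the switches into successive triples, leaving at most two ungrouped, and let $g$ be the total number of triples.

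The $t+g$ honest blocks constructed above are pairwise disjoint. If $t+g\ge M$ we are done. Otherwise, the number of skeleton nodes other than guards is at most $2t+3g+4t\le6M$. Their items give at most $6dM$ chains. Each maximal run of guards lies directly above its own such node, so the runs give at most $6(d-1)M$ chains. With the chain of irrelevant variables, the total is at most $12dM$.
\end{proof}

\subsection{Performance guarantee of the vote}

\begin{proof}[Proof of Lemma~\ref{lem:state}]
There are at most $2n^2$ claims and at most $(n+1)^br$ pairs of a block and a rule. A claim is pruned at most once. A rule with nonempty domain has level at most $r$, so a rule is pruned at most $r$ times. Together with $r+1\le2^r$, this gives the three bounds.

A true claim never errs, so it remains in every valid state. Now let $K$ be honest, with list $\rho_1,\dots,\rho_m$. We may assume that the rules are distinct, so that $m\le r$. We may also assume that one of them has empty condition, by appending such a rule if necessary.

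We show by induction over the prunings that each $\rho_i$ has level at most $i$. Suppose that $\rho_i$ has level exactly $i$ and is selected at $z$. The rules $\rho_1,\dots,\rho_{i-1}$ have lower levels, so none of them is awake at $z$. Thus $\rho_i$ is the first awake rule of the list, and it is sound at $z$. It follows that $\rho_i$ errs nowhere and is not pruned. In particular, the rule with empty condition has level at most $r$, and $K$ is alive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Consider the first branch of Algorithm~\ref{alg:vote}. Before step $i$, all points of $C$ agree with $x$ on $K_i$, so they are distinct outside $K_i$. Step $i$ adds a copy of each of them that is changed only inside $K_i$ and differs from $x$ there. So $|C|$ doubles, which proves (a). Every new point has the form $z\oplus\mu$, where $z\in C$ is in the domain of a worker with move $\mu$, which proves (b). If $z\in C(x)$, then $x$ agrees with $z$ outside $K_1\cup\dots\cup K_k$, which proves (c). No point is unserved.

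Consider the second branch, where (a) is clear. The loop reads $x$ only on the variables of the chosen literals, and none of these is in $P$. So the loop runs identically on all points of $C(x)$. Hence $z\in C(x)$ implies $x\in C(z)$, which proves (c). Also, each $w\in P$ was added through a claim $(\ell,w)\in\M$ whose domain contains all of $C(x)$. If $f$ is not constant on this subcube, it changes along one of its edges, which proves (b).

For (d), note that the maximal family covers fewer than $bk$ variables. Every honest block is alive by Lemma~\ref{lem:state}, so it contains one of these variables. There are therefore fewer than $bk$ pairwise disjoint honest blocks. By Lemma~\ref{lem:structure}, the variables are partitioned into at most $\Gamma:=12dbk$ chains.

When $|Y|=m\ge1$, some chain has at least $\lceil m/\Gamma\rceil$ variables in $Y$. A literal on the first of them mutes the others, and all true claims are in $\M$. Thus the set $F$ chosen by the loop has size $s\ge\lceil m/\Gamma\rceil-1$.

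Suppose that the loop has $|Y|=m$ and still needs $j\ge1$ variables. We claim that at most $4^j\Pi_m$ assignments to $Y$ lead to an unserved point, where
\[
\Pi_m=\prod_{i=1}^m\big(1+2^{1-\lceil i/\Gamma\rceil}\big).
\]
This is clear for $m=0$, and we use induction on $m$. The assignments that falsify $\ell$ contribute at most $4^j\Pi_{m-1}$. Those that satisfy $\ell$ contribute nothing if $s\ge j$, and at most $2^s4^{j-s}\Pi_{m-1-s}$ otherwise. The total is at most $4^j\Pi_{m-1}(1+2^{-s})\le4^j\Pi_m$, as claimed. Finally, $\Pi_n\le\exp(\Gamma\sum_{a\ge0}2^{-a})=e^{2\Gamma}$. Taking $m=n$ and $j=k$ proves (d).
\end{proof}

\subsection{Performance guarantee of the audit}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Write $\gamma_*=1-2\eta\ge\gamma$ and $N=BT$. We may assume that the last epoch also ends with an audit. An epoch makes at most $\Lambda T2^k+2qJ\le2\Lambda2^kT$ membership queries, so the process makes at most $N$. We define three events.

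\medskip\noindent{\bfseries Event 1: every crowd has a clean majority.}
For a fixed state and a fixed served $x$, Lemma~\ref{lem:vote}(a) and Lemma~\ref{lem:hoeffding} give
\[
\Pr\Big[\sum_{z\in C(x)}\xi(z)\le0\Big]\le e^{-\gamma^22^k/2}\le e^{-L}.
\]
So this sum is positive for all states and all served $x$, except with probability $2^{J+n}e^{-L}\le\delta/3$.

\medskip\noindent{\bfseries Event 2: the audited sets are unbiased.}
Fix any state, whether or not the process visits it, and one of its workers $\omega$, with move $\mu$. Partition the cube into pairs $\{z,z\oplus\mu\}$. Let $\pi_1,\pi_2,\dots$ be these pairs in the order in which a membership query first touches them. Write $\pi_i=\{z_i,z_i'\}$, and let $a_i\in\{0,1,2\}$ count its points in the domain of $\omega$. Define
\[
X_i=a_i\big(y(z_i)y(z_i')-\gamma_*^2f(z_i)f(z_i')\big),
\]
with $X_i=0$ if fewer than $i$ pairs are ever touched.

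Condition on all coins of the process, which are independent of $\xi$. Until it touches $\pi_i$, the process sees only noise on $\pi_1,\dots,\pi_{i-1}$. So the noise on both points of these pairs determines $X_1,\dots,X_{i-1}$ and $\pi_i$. Given this noise, $\xi(z_i)$ and $\xi(z_i')$ are still independent with mean $\gamma_*$. Hence $(X_i)$ is a martingale difference sequence with $|X_i|\le4$. By Lemma~\ref{lem:hoeffding} and the choice of $T$,
\[
\Pr\Big[\max_{m\le N}\Big|\sum_{i\le m}X_i\Big|>\tau\theta T\Big]\le2\exp\Big(-\frac{\tau^2\theta^2T}{32B}\Big)\le2e^{-L}.
\]
At any moment, $Z_\omega$ consists exactly of the domain points in the pairs touched so far. Let $e_\omega$ be the number of points of $Z_\omega$ at which $\omega$ errs. A union bound shows that, except with probability $2J2^Je^{-L}\le\delta/3$, we have
\begin{equation}\label{eq:unbiased}
\bigg|\frac1{|Z_\omega|}\sum_{z\in Z_\omega}y(z)y(z\oplus\mu)-\gamma_*^2\Big(1-\frac{2e_\omega}{|Z_\omega|}\Big)\bigg|\le\tau
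\end{equation}
for all states, all workers, and all moments at which $|Z_\omega|\ge\theta T$.

\medskip\noindent{\bfseries Event 3: the scores are accurate.}
Given $\xi$ and the past, a score is an average of $q$ independent signs whose mean is the empirical average in \eqref{eq:unbiased}. It deviates from that mean by more than $\tau$ with probability at most $2e^{-q\tau^2/2}\le2e^{-L}$. There are at most $J(J+1)$ scores. So all of them are within $\tau$ of their means, except with probability $\delta/3$.

\medskip
Assume that the three events hold, and consider a bad epoch with a valid state. At most $U\le T/2$ of its wrongly answered points are unserved. For each of the others, Event~1 shows that $f$ is not constant on its crowd. By Lemma~\ref{lem:vote}(b), some worker errs at a point of that crowd, and this point has been queried. By Lemma~\ref{lem:vote}(c), we obtain at least $T/2^{bk+1}$ distinct points of $R$ in this way.

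There are at most $J$ workers, so one of them has $e_\omega\ge\theta T$. This worker receives a score. Since $|Z_\omega|\le2N$, its score is at most
\[
\gamma_*^2-\frac{\gamma_*^2\theta T}{N}+2\tau\le\gamma_*^2-3\tau .
\]
A worker with $e_\omega=0$ either has no score or has score at least $\gamma_*^2-2\tau$. Therefore the audit prunes a worker that errs, and the new state is valid.

By induction, $J+1$ bad epochs would produce $J+1$ prunings. This contradicts Lemma~\ref{lem:state}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Since the noise is persistent, $\Vote_\sigma$ is a fixed function during an epoch, and Theorem~\ref{thm:split} applies to it. By that theorem and Assumption~\ref{as:teacher}, Algorithm~\ref{alg:main} is a process as in Proposition~\ref{prop:main} with $\Lambda=3nQ$, and every epoch without an accepted hypothesis is bad. So with probability at least $1-\delta$ the teacher accepts some $h\equiv f$. The last run of $\A$ then receives correct answers and returns a read-once formula for $f$.

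The total running time is polynomial in $n$, $J$ and $N$, and hence in $n$, $1/\gamma$ and $\log(1/\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:omit}]
Replace each omitted answer by a fair random sign, and remember it. This gives Assumption~\ref{as:noise} with $\eta=p/2$ and $\gamma=1-p$. The teacher also sees which of the queried answers were omitted. It could generate this information with private coins, by declaring an omission always when $\xi(x)=-1$ and with probability $p/(2-p)$ when $\xi(x)=1$. So Assumption~\ref{as:teacher} holds, and Theorem~\ref{thm:exact} applies.
\end{proof}

\section{Omitted Proof of Theorem~\ref{thm:pac}}\label{app:pac}

\begin{proof}
Let $\epsilon,\delta\in(0,1)$. We obtain excess error $3\epsilon$ with probability $1-5\delta$, which suffices after rescaling.

A hypothesis of $\Split$ is a tree with at most $nT$ leaves, each with a description of length $O(Q)$. So it belongs to a fixed class $\mathcal H$ of size at most $2^{c_0nQT}$, for a constant $c_0\ge1$. Let
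\[
\Lambda_0=\Big\lceil\frac{c_0nQ+\ln(1/\delta)}{\epsilon^2}\Big\rceil,\qquad\Lambda=\Lambda_0+3nQ,
\]
and choose the other parameters by \eqref{eq:params}. Draw a sample $S$ of $s=\Lambda_0T$ points from $D$, and discard their labels.

\medskip\noindent{\bfseries Generating candidates.}
Run $J+1$ epochs. In each, evaluate $\Vote_\sigma$ on $S$ and run $\Split(\Vote_\sigma,T)$. Answer an equivalence query by a point of $S$ where the hypothesis differs from $\Vote_\sigma$. If there is none, accept the hypothesis and record it as a candidate. End every epoch with $\Audit$.

By Proposition~\ref{prop:main}, with probability $1-\delta$ some epoch is not bad. The argument of Appendix~\ref{app:split} still applies, because a copy of $\A$ can fail only if one of its queries or counterexamples is a point where $\Vote_\sigma\ne f$. So this epoch records a candidate $h^*$, which differs from $f$ on fewer than $T$ distinct points of $S$.

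\medskip\noindent{\bfseries Light points.}
Call a point \emph{light} if its probability is at most $\beta:=\delta/s^2$, and \emph{heavy} otherwise. With probability $1-\delta$, no light point occurs twice in $S$. In that case, at most a fraction $T/s\le\epsilon$ of $S$ consists of light points where $h^*\ne f$.

By Lemma~\ref{lem:hoeffding} and a union bound over $\mathcal H$, the following holds except with probability $|\mathcal H|e^{-2\epsilon^2s}\le\delta$. For every $h\in\mathcal H$, the probability that $x$ is light and $h(x)\ne f(x)$ exceeds its frequency in $S$ by at most $\epsilon$. Therefore
\[
\Pr[x\text{ is light and }h^*(x)\ne f(x)]\le2\epsilon .
\]

\medskip\noindent{\bfseries Heavy points and selection.}
There are at most $1/\beta$ heavy points. A further sample $V$ of $\lceil\beta^{-1}\ln(1/(\beta\delta))\rceil$ points contains all of them with probability $1-\delta$. Let $\mathcal H'$ consist of all functions that agree with some candidate outside $V$. Then $|\mathcal H'|\le(J+1)2^{|V|}$, and $\mathcal H'$ contains a function that differs from $f$ with probability at most $2\epsilon$.

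Finally, draw $O(\epsilon^{-2}(|V|+\log(J/\delta)))$ labeled examples and output a minimizer of the empirical error over $\mathcal H'$. It can be computed by taking the majority label at each point of $V$ and trying every candidate outside $V$. By Lemma~\ref{lem:hoeffding}, with probability $1-\delta$ its error is within $\epsilon$ of the best in $\mathcal H'$, and hence at most $\err_D(f)+3\epsilon$. Labels from $D$ are read only in this last step, so their dependence on $\xi$ does not affect Proposition~\ref{prop:main}.
\end{proof}

\section{Useful Lemmas}

\begin{theorem}[\cite{BHH95}]\label{thm:bhh}
For every constant $d$, there is a deterministic algorithm $\A$ that identifies any $f\in\RO_d$ on at most $n$ variables within $Q=\poly(n)$ steps, given correct answers to membership and equivalence queries. Its hypotheses are read-once formulas.
\end{theorem}

By appending an equivalence query, we assume that $\A$ halts only after one of its hypotheses has been accepted.

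\begin{lemma}[\cite{Hoe63}]\label{lem:hoeffding}
The average of $m$ independent random variables, each with range of length $a$, exceeds its mean by $t$ or more with probability at most $e^{-2mt^2/a^2}$, and the same bound holds for the lower tail. If $X_1,\dots,X_N$ is a martingale difference sequence with $|X_i|\le a$, then
\[
\Pr\Big[\max_{m\le N}\Big|\sum_{i\le m}X_i\Big|\ge t\Big]\le2e^{-t^2/(2Na^2)} .
\]
\end{lemma}

\end{document}
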